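# Tests on a Factor Model without Normality: The Exact Tail Condition in Low and Large Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodnar and Reiß derived the null distributions of precision matrix tests on a factor model with normal errors. We determine how far these distributions remain valid for independent errors with a common standardized law. The $\mathcal F$-approximation of the column statistic holds uniformly in the dimension and in the number of factors if and only if an explicit tail condition is satisfied. This condition is slightly weaker than a finite moment of order $8/3$, whereas earlier results on such statistics assume four moments. For heavier power tails we find a stable limit, and the asymptotic size of the test no longer depends on its nominal level. Finally, the maximum of the column statistics is shown to have a Gumbel limit if more than four moments exist. The exponent four cannot be lowered.

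## 1 Introduction

Factor models are a basic tool for describing the dependence between asset returns (see, e.g., Ross [21], Fama and French [12]). Returns are usually not normal, and their estimated tail indices often lie between two and five (Cont [10]). It is therefore important to know which tails a test on such a model can tolerate.

Let $\mathbf X_t$ be a $p$-dimensional observation and let $\mathbf f_t$ be a vector of $K$ observable factors, with
$$\mathbf X_t=\mathbf B\mathbf f_t+\mathbf u_t,\qquad t=1,\dots,T.$$
The null hypothesis is that the factors explain all dependence between the components of $\mathbf X_t$. Put $\mathbf Y_t=(\mathbf X_t^\top,\mathbf f_t^\top)^\top$. Let $(v_{ij})$ be the upper left $p\times p$ block of $(\sum_t\mathbf Y_t\mathbf Y_t^\top)^{-1}$, and let $(v^{(-)}_{ij})$ be the inverse of this block. With
$$n=T-K,\qquad q=p-1,\qquad \nu=n-q,$$
the statistics of Bodnar and Reiß [7] are
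$$T_{ij}=\frac{\nu g_{ij}^2}{1-g_{ij}^2},\quad g_{ij}=\frac{v_{ij}}{\sqrt{v_{ii}v_{jj}}},\qquad T_j=\frac\nu q\big(v_{jj}v_{jj}^{(-)}-1\big),\qquad T_{pr}=\max_jT_j.$$
We set them to zero if the inverse does not exist. For normal data, it is proved in [7] that $T_{ij}\sim\mathcal F_{1,\nu}$ and $T_j\sim\mathcal F_{q,\nu}$ under the null hypothesis. Theorem 5 of that paper gives the limit of $T_j$ for fixed $\nu$, as well as
$$\sqrt{p-1}\,(T_j-1)\xrightarrow{d}\mathcal N\Big(0,\frac2{1-c}\Big)\qquad\text{for }p/n\to c\in(0,1).\tag{1}$$
Critical values for $T_{pr}$ are obtained there by simulation or by a Bonferroni correction.

Several papers relax normality in related problems. Dörnemann and Dette [11] prove a central limit theorem for diagonal entries of a sample precision matrix, assuming four moments and $c<1$. The $F$-test with many regressors is studied by Calhoun [8], Anatolyev [1] and Steinberger [24], who allow more general designs than we do but require at least four moments of the errors. Anatolyev and Yaskov [2] investigate when the leverages are asymptotically equal. For square matrices, Tao and Vu [25] show that the distance of a column from the span of the others is approximately Gaussian. An infinite fourth moment has been treated for the log-determinant of the sample correlation matrix, by Heiny and Parolya [13] and by Li, Liu, Xie and Zhou [16]. We are not aware of a necessary and sufficient condition for (1), or of a limit theorem for $T_{pr}$.

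Our main contribution is such a condition (Theorem 2). It turns out to be equivalent to the validity of the $\mathcal F$-approximation in all dimension regimes at once. We also identify the limit for power tails that violate it (Theorem 3), and the critical moment exponent for the global test (Theorem 4).

Section 2 introduces the assumptions and the decomposition behind the results. Section 3 deals with the marginal statistics and Section 4 with their maximum. A summary follows in Section 5, and the appendix contains all proofs.

## 2 Mathematical Motivation of the Tail Condition

Fix a random variable $\xi$ with $E\xi=0$ and $E\xi^2=1$, and let $G(v)=\Pr(\xi^2>v)$. A sequence of models, one for each large $T$, is called *admissible* if $2\le p\le T-K$ and the following assumptions hold.

**(A1)** Up to an arbitrary positive scale factor for each variable, the errors $u_{it}$ are independent copies of $\xi$. They are independent of the factors.

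**(A2)** A group of $K_0\le\sqrt T$ linearly independent factor series is arbitrary. The other $K-K_0$ factors are independent of this group, i.i.d. over time, and centred normal with a non-singular covariance matrix.

The choice $K_0=0$ gives the factors of [7]. For $K\le\sqrt T$, all factors may be heavy-tailed, serially dependent or deterministic, so an intercept is allowed. An admissible sequence is called *proportional* if $p/n\to c\in(0,1)$ and $\limsup K/T<1$. We write
$$\mu=\min(q,\nu),\qquad \sigma^2=2/q+2/\nu.$$

We project out the series one at a time, as in Girko's method of perpendiculars (see [5, 13, 16]). Let $Q_{T-K_0}$ be the projection in $\mathbb R^T$ onto the orthogonal complement of the $K_0$ arbitrary series. Define independent vectors $x_m\in\mathbb R^T$ as follows:

- for $n<m\le T-K_0$, they are the whitened normal factor series;
- for $\nu<m\le n$, they are the standardized error series of the variables other than $j$;
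- $x_\nu=y$ is the standardized error series of variable $j$;
- for $1\le m<\nu$, they are auxiliary copies of $y$.

Put
$$w_m=Q_mx_m/|Q_mx_m|,\qquad Q_{m-1}=Q_m-w_mw_m^\top.$$
If $Q_mx_m=0$, let $w_m$ be a measurably chosen unit vector in the range of $Q_m$. Thus $Q_m$ always has rank $m$.

The quantities $1/v_{jj}$ and $v_{jj}^{(-)}$ are residual sums of squares. Consequently, if the sample is non-singular and $x_{\nu+1}$ belongs to variable $i$, then
$$T_{ij}=\frac{(w_{\nu+1}^\top y)^2}{y^\top Q_\nu y/\nu},\qquad T_j-1=\frac{y^\top Ay}{y^\top Q_\nu y/\nu},\qquad A=\frac{Q_n-Q_\nu}q-\frac{Q_\nu}\nu.\tag{2}$$
The matrix $A$ is independent of $y$ and has trace zero. If $H$ denotes the off-diagonal part of $A/\sigma$, then
$$y^\top Ay=\sigma\,y^\top Hy+D,\qquad D=\sum_tA_{tt}(y_t^2-1).\tag{3}$$

The first term in (3) is asymptotically normal when $\mu\to\infty$, so the effect of the tails lies in $D$. Heuristically, in the proportional case, two large errors $\xi_1,\xi_2$ at the same date, one of them in $y$, contribute an amount of order $Z_T/T^2$ to $D$, where
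$$Z_z=\min(\xi_1^2,z)\min(\xi_2^2,z)$$
and $\xi_1,\xi_2$ are independent copies of $\xi$. The number of such pairs is of order $T^2$, and a pair matters if it contributes $T^{-1/2}$. This suggests condition (4) below.

## 3 High-Dimensional Asymptotic Tests

Let $\Delta_T=\sup_x|\Pr(T_j\le x)-\Pr(\mathcal F_{q,\nu}\le x)|$. All limits are taken as $T\to\infty$.

### 3.1 Asymptotic Distributions with Few Degrees of Freedom

When one of the two degrees of freedom is small, little more than a finite variance is needed.

**Theorem 1.** *Let $E|\xi|^{2s}<\infty$ for some $s\in(1,4/3]$. Then, for every admissible sequence:*

*(a) $\sup_x|\Pr(T_{ij}\le x)-\Pr(\mathcal F_{1,\nu}\le x)|\to0$.*

*(b) $\Delta_T\to0$ if $\mu=o\big(T^{(2s-2)/(2-s)}\big)$. In particular, $T_j\xrightarrow{d}(d+1)/\chi^2_{d+1}$ if $p\to\infty$ and $T-K-p=d\ge0$ is fixed.*

### 3.2 A Necessary and Sufficient Condition for $T_j$

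**Theorem 2.** *The following statements are equivalent.*

*(i) $\Delta_T\to0$ for every admissible sequence.*

*(ii) The limit (1) holds for at least one proportional sequence.*

*(iii) The law of $\xi$ satisfies*
$$\lim_{z\to\infty}z^2\Pr\big(\min(\xi_1^2,z)\min(\xi_2^2,z)>z^{3/2}\big)=0.\tag{4}$$

Statement (i) says that the convergence is uniform in $p$, in $K$ and in the factors. The expression in (4) is at most $z^2\Pr(|\xi_1\xi_2|^{8/3}>z^2)$, so $E|\xi|^{8/3}<\infty$ is sufficient. The proof shows that $x^{8/3}\Pr(|\xi|>x)\to0$ is necessary.

Condition (4) lies strictly between these two. If $G(v)\asymp v^{-4/3}(\ln v)^{-\gamma}$, the expression in (4) is of order $(\ln z)^{1-2\gamma}$. Hence (4) holds exactly for $\gamma>1/2$, while the other two conditions correspond to $\gamma>1$ and $\gamma>0$.

### 3.3 Asymptotic Distribution of $T_j$ under Heavier Tails

Suppose now that
$$G(v)\sim Lv^{-\beta}(\ln v)^{-\gamma},\qquad L>0,\quad\gamma\in\mathbb R.\tag{5}$$
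Let $\mathcal S_\beta$ be the centred stable variable with
$$\ln Ee^{i\omega\mathcal S_\beta}=\int_0^\infty(e^{i\omega u}-1-i\omega u)\,\beta u^{-\beta-1}du,$$
and define
$$J=\beta L^2\int_{2/\beta-1}^{1/\beta}\{r(2/\beta-r)\}^{-\gamma}dr,\qquad \tau=\frac n{qT^2}\big\{JTq(\ln T)^{1-2\gamma}\big\}^{1/\beta}.$$

**Theorem 3.** *Let (5) hold with $1<\beta\le4/3$, and consider a proportional sequence. With probability tending to one,*
$$T_j-1=\sigma\,\mathcal N^{(T)}+\tau\,\mathcal S^{(T)},\qquad\text{where }(\mathcal N^{(T)},\mathcal S^{(T)})\xrightarrow{d}(\mathcal N,\mathcal S_\beta)$$
*and $\mathcal N$ is standard normal and independent of $\mathcal S_\beta$.*

*If $\beta<4/3$, or if $\beta=4/3$ and $\gamma<1/2$, then $(T_j-1)/\tau\xrightarrow{d}\mathcal S_\beta$. In this case the size of the marginal $\mathcal F$-test tends to $1-1/\beta$ for every nominal level $\alpha\in(0,1)$.*

For $\beta=4/3$ and $\gamma=1/2$, the two components have the same order. For Student errors with $k>2$ degrees of freedom, the asymptotic size is $\alpha$ if $k>8/3$ and $1-2/k$ otherwise.

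The statistic $T_j$ depends on the other error series only through their span. Theorems 1(b), 2 and 3 therefore remain true if those series are mixed by an invertible matrix. For normal errors, this covers the marginal null hypothesis of [7].

## 4 Test Based on the Maximum of the $T_j$

Let $\bar\Phi$ be the standard normal tail function.

**Theorem 4.** *Consider a proportional sequence.*

*(a) Let $E|\xi|^r<\infty$ for some $r>4$. If $p\bar\Phi(x_T)\to\lambda\in(0,\infty)$, then*
$$\Pr(T_{pr}\le1+\sigma x_T)\to e^{-\lambda}.$$
*The test calibrated under normality has asymptotic size $\alpha$, and the Bonferroni test has asymptotic size $1-e^{-\alpha}$.*

*(b) If (5) holds with $1<\beta<2$, the size of both tests tends to one.*

Thus, for Student errors with $8/3<k<4$, each marginal test is asymptotically correct, but the global test rejects the true model with probability tending to one.

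## 5 Summary

The marginal and global statistics of [7] differ in their sensitivity to heavy tails. Any moment above two suffices for $T_{ij}$. For $T_j$ the exact requirement is (4), with critical exponent $8/3$. For $T_{pr}$ the critical exponent is four.

All results concern null distributions. We have not determined the exact condition for $T_{pr}$ at the exponent four, and we have not treated the maximum of the $T_{ij}$.

## 6 Appendix

We write $\|\cdot\|_s$ for the $L^s$ norm, $|\cdot|$ and $|\cdot|_4$ for the Euclidean and $\ell_4$ norms, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Constants $C$ do not depend on $T$, which is assumed large. Put
$$s_1=\min(s,2),\qquad s_2=\min(s,3/2),\qquad m_0=\lceil\ln^2T\rceil.$$

For real and vector-valued martingale differences $Y_i$, respectively, and $s>1$,
$$\Big\|\sum Y_i\Big\|_s\le C\Big(\sum\|Y_i\|_s^{s_1}\Big)^{1/s_1},\qquad E\Big|\sum Y_i\Big|_4^2\le3\sum E|Y_i|_4^2.\tag{6}$$
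The first bound follows from Burkholder's inequality, and the second from the 2-smoothness of $\ell_4$ (Pinelis [19]). For independent centred $Y_i$ with total variance $V$, and $r\ge2$, the inequalities of Rosenthal [20] and Fuk–Nagaev [17] state that
$$E\Big|\sum Y_i\Big|^r\le CV^{r/2}+C\sum E|Y_i|^r,\qquad \Pr\Big(\Big|\sum Y_i\Big|>v\Big)\le\frac C{v^r}\sum E|Y_i|^r+2e^{-v^2/(CV)}.\tag{7}$$
Other classical facts on independent sums can be found in Petrov [18].

The first lemma describes a single projection step.

**Lemma 1.** *Let $Q$ be a fixed orthogonal projection of rank $m$. Let $x$ have i.i.d. entries, distributed as $\xi$ or standard normal, and let $w=Qx/|Qx|$, with the convention of Section 2.*

*(a) There is $\kappa\in(0,1/2)$, depending only on the law of $\xi$, such that $\Pr(x^\top Qx<\kappa m)\le Ce^{-\kappa m}$.*

*(b) If $E|\xi|^{2s}<\infty$ with $s>1$, then for every unit vector $b$,*
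$$\|x^\top Qx/m-1\|_s\le Cm^{1/s_1-1},\tag{8}$$
$$\|(b^\top w)^2\|_s\le C\,b^\top Qb/m+Ce^{-\kappa m/s},\tag{9}$$
$$|E(b^\top w)^2-b^\top Qb/m|\le Cm^{-s_2}\,b^\top Qb+Ce^{-\kappa m}.\tag{10}$$

*Proof.* (a) Let $\eta$ be the difference of two independent copies of $x$. The square of the probability in question is at most $\Pr(|Q\eta|^2<4\kappa m)$. Choose $M$ such that $\pi=\Pr(1/M\le|\eta_t|\le M)>0$, and let $I$ be the set of indices $t$ for which this event occurs. By Hoeffding's inequality, $\sum_{t\in I}Q_{tt}\ge\pi m/2$ except with probability $e^{-\pi^2m/2}$.

Condition on everything but the signs of $\eta_t$, $t\in I$. Then $|Q\eta|$ is a convex $M$-Lipschitz function of independent signs, with second moment at least $\pi m/(2M^2)$. By Talagrand's inequality [15], it has sub-Gaussian deviations of order $M$ about its $L^2$ norm. This proves (a) for small $\kappa$.

(b) For $s\le2$, (8) follows from (6) for the diagonal part and from the variance of the off-diagonal part. For $s>2$ it follows from the bound $\|x^\top Qx-\operatorname{tr}Q\|_s\le C\|Q\|_F$ of [3, Lemma B.26].

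For (9) and (10), we may assume $Qb=b$ by homogeneity. Put $R=x^\top Qx/m$ and $g(z)=1/\max(z,\kappa)$. The variables $(b^\top w)^2$ and $(b^\top x)^2g(R)/m$ lie in $[0,1]$ and agree when $R\ge\kappa$. Hence (a) and (7) give (9).

For (10) we may take $s=s_2$, and it remains to prove that
$$|E(b^\top x)^2g(R)-1|\le Cm^{1-s}.$$
Since $|g(z)-1+(z-1)|\le C|z-1|^s$ for $z\ge0$, (8) yields $|Eg(R)-1|\le Cm^{1-s}$. Next,
$$(b^\top x)^2-1=\sum_t\{b_t^2(x_t^2-1)+2b_tx_t\chi_t\},\qquad \chi_t=\sum_{l<t}b_lx_l.$$
Let $R_t$ be $R$ with $x_t$ set to zero. The $t$-th summand is orthogonal to $g(R_t)$, so in its product with $g(R)$ we may replace $g(R)$ by $g(R)-g(R_t)$.

Put $\zeta_t=\sum_{l\ne t}Q_{tl}x_l$, so that $E\zeta_t^2\le Q_{tt}$. As $g$ is bounded and Lipschitz, for all $a,a'\in[0,1]$,
$$|g(R)-g(R_t)|\le C(Q_{tt}x_t^2/m)^a+C(|x_t\zeta_t|/m)^{a'}.$$
Recall that $x_t$ is independent of $(\chi_t,\zeta_t)$. With $a=a'=s-1$, the term $b_t^2(x_t^2-1)$ contributes at most $Cb_t^2m^{1-s}$. With $a=s-1/2$ and $a'=1$, the term $2b_tx_t\chi_t$ contributes at most $C|b_t|Q_{tt}^{1/2}m^{1/2-s}$. We sum over $t$ and use $\sum_t|b_t|Q_{tt}^{1/2}\le\sqrt m$. ∎

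By (10), $M_m=Q_m/m$ is close to a martingale as $m$ decreases. Indeed,
$$M_m-M_{m-1}=\frac{w_mw_m^\top-M_m}{m-1},\qquad A=\frac nq(M_n-M_\nu).\tag{11}$$
We write $E_m$ for expectation with respect to $x_m$, and split each increment in (11) into its $E_m$-mean (the drift) and a martingale difference.

**Lemma 2.** *Let $E|\xi|^{2s}<\infty$ with $s>1$.*

*(a) We have $\|w_{mt}^2\|_s\le C/T$ for $m\ge m_0$, and $\|w_{mt}^2\|_s\le Cm_0/T$ for all $m$. The sample is non-singular with probability tending to one.*

*(b) If $\nu\ge m_0$, then $\|A_{tt}\|_s\le CT^{-1}\mu^{1/s_1-1}$ and $\|D\|_s\le C(T\mu)^{1/s_1-1}$. If $\nu<m_0$, both bounds hold with an additional factor $m_0^2$.*

*(c) If $m\ge\sqrt T$ and $e_t$ are the coordinate vectors, then $\sum_tE|Q_me_t-(m/T)e_t|_4^2\le CT^{(3-s_1)/2}$.*

*Proof.* (a) Fix $t$ and put $\Gamma=T^{-1}+\max_{m\ge m_0}\|(M_m)_{tt}\|_s$. By (6) and (9)–(11), for $m_0\le k<l$,
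$$\|(M_l-M_k)_{tt}\|_s\le C\Gamma\Big\{\Big(\sum_{k<m\le l}m^{-s_1}\Big)^{1/s_1}+\sum_{k<m\le l}m^{-s_2}\Big\}.\tag{12}$$
The expression in braces tends to zero uniformly, and $(M_{T-K_0})_{tt}\le2/T$. Hence $\Gamma\le C/T$. The moment bounds follow from (9) and from $w_{mt}^2\le(Q_{m_0})_{tt}$ for $m\le m_0$.

Singularity requires $Q_mx_m=0$ for some $m\ge\nu$. Lemma 1(a) handles $m\ge m_0$. For $m<m_0$, take a unit vector $b$ in the range of $Q_m$. The Berry–Esseen theorem gives
$$\Pr(b^\top x_m=0\mid Q_m)\le C\sum_t|b_t|^{2s_2}.$$
Since $b_t^2\le(Q_{m_0})_{tt}$, the expectation is at most $Cm_0^{s_2}T^{1-s_2}=o(1/m_0)$.

(b) For $\nu\ge m_0$, use (11) and (12), together with $n/(q\nu)\le2/\mu$, $s_2-1\ge1-1/s_1$, and
$$\sum_{\nu<m\le n}m^{-a}\le C\mu\nu^{-a}\qquad(a>1).$$
For $\nu<m_0$, note that $A_{tt}$ is a difference of two averages of the $w_{mt}^2$, and use (a). The bound on $D$ then follows from (6).

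(c) Consider the norm defined by $\|B\|_*^2=\sum_t|Be_t|_4^2$, which is at most the Frobenius norm. By (a), for $l\ge m_0$,
$$E\|w_lw_l^\top\|_*^2=E\Big(\sum_tw_{lt}^4\Big)^{1/2}\le\Big(\sum_tE|w_{lt}|^{2s_1}\Big)^{1/2}\le CT^{(1-s_1)/2}.$$
By (6), the martingale part of $m(M_m-M_{T-K_0})$ has mean squared norm at most $CmT^{(1-s_1)/2}$. By (10), the drift has spectral norm at most $Cm^{1-s_2}$, so its squared norm is at most $CTm^{2-2s_2}$. Finally, $\|mM_{T-K_0}-(m/T)I\|_F^2\le2K_0$. All three terms are $O(T^{(3-s_1)/2})$. ∎

From now on, let $a_t=y_t^2\,1\{T^{1/4}<y_t^2\le T\}$.

**Lemma 3.** *Let $E|\xi|^{2s}<\infty$ with $s>1$, and let $\mu\to\infty$. Let $R_T$ be any real function of $(a_t)$, the factors and $(x_m)_{m>\nu}$. Then, for every $\omega$,*
$$Ee^{i\omega y^\top Hy+iR_T}-e^{-\omega^2/2}Ee^{iR_T}\to0.$$

*Proof.* We have $\|A\|=1/\mu$, $\|H\|\le2/\sqrt\mu$ and $0\le1-2\|H\|_F^2\le\mu\sum_tA_{tt}^2$. The last quantity tends to zero in probability by Lemma 2(b). To see this, bound it by $\sum_t|A_{tt}|$ if $\nu\ge m_0$, and by $m_0(\sum_t|A_{tt}|^{s_1})^{2/s_1}$ otherwise.

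Let $\tilde y$ be an independent copy of $y$. Put $y_t^\circ=y_t$ if $\max(y_t^2,\tilde y_t^2)\le T^{1/4}$, and $y_t^\circ=\tilde y_t$ otherwise. Then $y^\circ$ has the law of $y$ and is independent of $(H,R_T)$. Moreover,
$$E(y^\top Hy-y^{\circ\top}Hy^\circ)^2\le CE(y_1-y_1^\circ)^2\to0.$$

Given $H$, replace the coordinates of $y^\circ$ successively by standard normal ones, as in Rotar' [22]. The form is affine in each coordinate. By Taylor's formula and (7), the characteristic function changes in total by at most
$$C\sum_t\Big(\sum_lH_{tl}^2\Big)^{s_2}\le C\|H\|^{2s_2-2}\to0.$$
After diagonalization, the Gaussian form is asymptotically standard normal by Lyapunov's theorem. ∎

### Proof of Theorem 1

By passing to subsequences, we may assume that each of $q$ and $\nu$ is constant or tends to infinity.

If both tend to infinity, Lemma 2(b) and the assumption in (b) give $D/\sigma\to0$ in probability. By (2), (3), (8) and Lemma 3, $(T_j-1)/\sigma\xrightarrow{d}\mathcal N(0,1)$.

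In the remaining cases, and always for $T_{ij}$, write the statistic as a ratio of two forms $y^\top Py/\operatorname{rank}P$ with mutually orthogonal projections. A form of diverging rank tends to one by (8). For a projection of fixed rank, Lemma 2(a) gives $\max_tP_{tt}\to0$ in probability. Conditionally on the projections, the multivariate Lindeberg theorem then shows that the forms of fixed rank converge jointly to independent normalized $\chi^2$ variables.

In every case the limit is continuous and is the same as for normal errors. Pólya's theorem completes the proof. ∎

### Proof of Theorem 2

We first linearize $D$. Put
$$\varphi(x)=\frac{x^2}{T+x^2},\qquad S_t=\sum_{\nu<m\le n}\{\varphi(x_{mt})-E\varphi(\xi)\},\qquad S=\sum_ta_tS_t.$$

**Lemma 4.** *For each $s_0\in(1,4/3)$ there is $\delta>0$, depending only on $s_0$, with the following property. If $s\in[s_0,4/3]$, $E|\xi|^{2s}<\infty$ and $\mu\ge T^{1-\delta}$, then*
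$$D=\frac n{qT}S+O_P(T^{2/s-2-\delta}).$$

*Proof.* Let $\eta=T^{-(s_0-1)/20}$ and take $\delta\le(s_0-1)/20$. Fix $t$ and $m\in(\nu,n]$. Write $Q=Q_m$, $x=x_{mt}$ and $\theta=m/T\ge\eta$. Then
$$w_{mt}^2=\frac{(Q_{tt}x+\zeta)^2}{Q_{tt}x^2+2x\zeta+R},\qquad \zeta=\sum_{l\ne t}Q_{tl}x_{ml},\quad R=\sum_{k,l\ne t}Q_{kl}x_{mk}x_{ml}.\tag{13}$$
Let $\rho=\max_l|Q_{tl}-\theta1\{l=t\}|$. The event
$$\mathcal E=\{\rho\le\eta^2,\ |R/m-1|\le\eta,\ |\zeta|\le1/\eta\}$$
is independent of $x$. Denote by $\bar E$ the expectation averaged over $t$. Lemma 2(c) gives $\bar E\rho^2\le C\eta^{10}$, and (8) gives $E|R/m-1|\le C\eta^3$. Since $E\zeta^2\le1$, we obtain $\bar E1_{\mathcal E^c}\le C\eta^2$.

Given $Q$, truncate the $x_{ml}$ at $1/\rho$ and centre both parts. This splits $\zeta$ into $\zeta'+\zeta''$. By (7), $E_m\zeta'^4\le C$ and $E_m|\zeta''|^{2s}\le C\rho^{2s-2}$. Hölder's inequality yields
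$$\bar E|\zeta|^{2s}1_{\mathcal E^c}\le C\eta^{2/3}+C\eta^{10(s_0-1)}.\tag{14}$$

Consider the remainder $r_{mt}=w_{mt}^2-(m-1)\varphi(x)/T$, which is bounded by one. Outside the event of Lemma 1(a), it satisfies $|r_{mt}|\le C(x^2+\zeta^2)/m$. On $\mathcal E\cap\{|x|>\eta^{-3}\}$ we have $|\zeta|\le\eta\theta|x|$ and $|Q_{tt}-\theta|\le\eta\theta$. There (13) gives $w_{mt}^2=\theta\varphi(x)(1+O(\eta))$, so that $|r_{mt}|\le C\eta x^2/m$.

Let $r'_{mt}$ be the part of $r_{mt}$ on $\mathcal E\cap\{|x|\le\eta^{-3}\}$ outside the event of Lemma 1(a), and let $r''_{mt}=r_{mt}-r'_{mt}$. The preceding bounds and (14) show that
$$|r'_{mt}|\le C\eta^{-6}/m\le CT^{1/10}/m,\qquad \bar E|r''_{mt}|^s\le Cm^{-s}T^{-\delta_1},$$
where $\delta_1>0$ depends only on $s_0$.

By (11),
$$A_{tt}-\frac n{qT}S_t=\frac nq\sum_{\nu<m\le n}\frac{\{E_mw_{mt}^2-(M_m)_{tt}\}+\{r_{mt}-E_mr_{mt}\}}{m-1}.$$
We bound the drift by (10) and Lemma 2, the martingale formed from $r'$ in $L^2$, and the martingale formed from $r''$ by (6). This gives
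$$\Big(\sum_t\Big\|A_{tt}-\frac n{qT}S_t\Big\|_s^s\Big)^{1/s}\le C\Big(\frac T\mu\Big)^3T^{2/s-2}\Big\{T^{-(s-1)^2/s}+T^{-3/20}+T^{-\delta_1/s}\Big\}.$$
By (6), the same bound holds for the $L^s$ norm of $D-\frac n{qT}\sum_t(y_t^2-1)S_t$.

It remains to replace $y_t^2-1$ by $a_t$. With probability tending to one, $\max_ty_t^2\le T$. Since $ES_t^2\le CT^{1-s}$, the sum
$$\sum_t\big(y_t^21\{y_t^2\le T^{1/4}\}-1\big)S_t$$
has $L^2$ norm at most $CT^{5(2-s)/8}\le CT^{2/s-1-1/12}$. The lemma follows for sufficiently small $\delta$. ∎

The implication (i) ⇒ (ii) is immediate.

**(iii) ⇒ (i).** Let $\Lambda(z)=z^2\Pr(Z_z>z^{3/2})$. For $v>1$ we have $G(v)^2\le v^{-8/3}\Lambda(v^{4/3})$. Hence $\epsilon(z)=\sup_{v\ge z}v^{4/3}G(v)$ is bounded and tends to zero, and $E|\xi|^{2s}<\infty$ for all $s<4/3$.

For $u>0$ put $z=u^{2/3}T$. If $u\ge1$, then $Z_T\le Z_z$. If $u<1$, then $Z_T=Z_z$ unless some $\xi_i^2$ exceeds $z$, and
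$$\Pr(\xi_1^2>z,\ Z_T>z^{3/2})\le Cz^{-2}E[\min(\xi^2,T)^{4/3};\xi^2>z]\le Cz^{-2}\epsilon(z)\{1+\ln(T/z)\}.$$
In both cases,
$$T^2\Pr(Z_T>uT^{3/2})\le Cu^{-4/3}\{\Lambda(z)+\epsilon(z)\}\{1+\ln_+(1/u)\}.$$
With $\psi(u)=\min(u^2,u)$, dominated convergence gives
$$T^2E\psi(Z_T/T^{3/2})\to0.\tag{15}$$

Take $\delta$ from Lemma 4 with $s_0=5/4$. Choose $s\in[s_0,4/3)$ such that $2/s-2-\delta<-1/2$ and $(2s-2)/(2-s)>1-\delta$. Theorem 1 covers $\mu<T^{1-\delta}$. For $\mu\ge T^{1-\delta}$, Lemma 4 gives $|D|/\sigma\le|S|/\sqrt q+o_P(1)$.

For independent $Y_i\ge0$ with $\Psi=\sum E\psi(Y_i)$, truncation at one shows that $E|\sum(Y_i-EY_i)|\le\sqrt\Psi+2\Psi$. We apply this, given $y$, to the variables $a_t\varphi(x_{mt})/\sqrt q$. As $q\psi(u/\sqrt q)$ increases with $q$,
$$E\Psi\le TqE\psi\big(Z_T/(T\sqrt q)\big)\le T^2E\psi(Z_T/T^{3/2}).$$
By (15), $D/\sigma\to0$ in probability, and we conclude as in Theorem 1.

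**(ii) ⇒ (iii), first step.** We show that $G(v)\le Cv^{-4/3}$. Otherwise there is a sequence $b\to\infty$ with $b^{4/3}G(b)\to\infty$. Consider the sample sizes $T=\lceil1/G(b)\rceil$, for which $b/T^{3/4}\to\infty$.

We plant two large errors at the same date. Choose $t$ uniformly at random, and draw $\xi^*,\xi^{**}$ independently from the law of $\xi$ given $\xi^2>b$. Their second moments are at most $T$. Replace the $t$-th entries of $y$ and $x_{\nu+1}$ by $\xi^*$ and $\xi^{**}$, respectively, and mark the resulting objects with a star. With $w=w_{\nu+1}$,
$$A^*-A=\frac n{q\nu}(w^*w^{*\top}-ww^\top).$$
Since $Ew_t^2=1/T$, we have $w^\top y^*=O_P(1)$. Therefore
$$y^{*\top}(A^*-A)y^*=\frac n{q\nu}\big\{(w_t^*\xi^*+O_P(1))^2+O_P(1)\big\},\qquad |w_t^*|\ge\frac{|(Q_{\nu+1})_{tt}\xi^{**}+O_P(1)|}{|x^*_{\nu+1}|}.\tag{16}$$
Here $|x^*_{\nu+1}|^2=O_P(T)$. The entry $(Q_{\nu+1})_{tt}$ lies in $[0,1]$ and has mean at least $\nu/T$, so it exceeds $\nu/(2T)$ with probability at least $\nu/(2T)$. Thus the difference in (16) is at least $b^2/(CT^2)$ with probability bounded away from zero. In particular, it is not $O_P(T^{-1/2})$.

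On the other hand, (ii) implies $y^\top Ay=O_P(T^{-1/2})$. Put $\pi=G(b)\ge1/T$. Planting $\xi^*$ alone changes the law of the data by the density $\sum_t1\{y_t^2>b\}/(T\pi)$, whose second moment is at most two. When planting both values, we may by symmetry choose the second series uniformly among the $q$ available ones. The density is then
$$\frac1{Tq\pi^2}\sum_t\sum_{\nu<m\le n}1\{y_t^2>b,\ x_{mt}^2>b\},$$
with second moment at most $1+(T\pi)^{-1}+(Tq\pi^2)^{-1}\le C$.

By the Cauchy–Schwarz inequality, events of small probability remain so under both planted laws. By Lemma 1(a), this includes singularity of the sample. Hence $y^{*\top}Ay^*$ and $y^{*\top}A^*y^*$ are both $O_P(T^{-1/2})$, a contradiction.

**Second step.** Now all moments below $8/3$ exist, and Lemma 4 gives
$$\frac{y^\top Ay}\sigma=y^\top Hy+\frac{nS}{qT\sigma}+o_P(1).$$
The left side is asymptotically standard normal by (ii) and (8). By Lemma 3, the characteristic function of $nS/(qT\sigma)$ tends to one. Thus $S=o_P(\sqrt T)$.

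Subtract from $S$ a copy with the same $y$ and independent $x_{mt}$. Given $y$, the difference is a sum of independent symmetric terms. Lévy's inequality for the largest term, together with independence, implies
$$q\sum_t\Pr\big(a_t|\varphi(\xi_1)-\varphi(\xi_2)|>\sqrt T/5\ \big|\ y\big)\xrightarrow{P}0.$$
With probability at least $1/2$ we have $\xi_2^2\le2$, and then $a_t\varphi(\xi_2)\le2$. Also, $\varphi(\xi_1)\ge\min(\xi_1^2,T)/(2T)$. It follows that $\sum_tf(a_t)\to0$ in probability, where
$$f(a)=T\Pr\big(a\min(\xi^2,T)>T^{3/2}/2,\ \xi^2\ge a\big)\le TG(T^{3/4}/2)\le C.$$
The $f(a_t)$ are i.i.d., non-negative and bounded, so $Ee^{-\sum f(a_t)}\le e^{-TEf(a_1)/C}$. Hence $TEf(a_1)\to0$. By symmetry in $\xi_1$ and $\xi_2$,
$$T^2\Pr(Z_T>T^{3/2}/2)\le2TEf(a_1)+2T^2G(T)^2\to0.$$
Taking $T=\lceil z\rceil$ gives (4). ∎

### Proof of Theorem 3

Put $z=qT^2\tau/n=T^{2/\beta+o(1)}$ and $Y_{mt}=Ta_t\varphi(x_{mt})/z$. Lemma 4, with a fixed $s_0<\beta$ and $s<\beta$ close to $\beta$, gives
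$$D/\tau=\sum_{m,t}\{Y_{mt}-E(Y_{mt}\mid y)\}+o_P(1).\tag{17}$$
Given $y$, the summands are independent, and
$$N(u):=\sum_{m,t}\Pr(Y_{mt}>u\mid y)=q\sum_{t:\,a_t>uz/T}G\Big(\frac{uz}{a_t-uz/T}\Big).$$

Let $0<r_1<r_2<2/\beta$. Integration by parts in (5) shows that
$$E[|\xi|^{2\beta};T^{r_1}<\xi^2\le T^{r_2}]\sim\beta L(\ln T)^{1-\gamma}\int_{r_1}^{r_2}r^{-\gamma}dr.$$
Partitioning $[r_1,r_2]$ into short intervals, we deduce
$$TqE\big[G(uz/\xi^2);T^{r_1}<\xi^2\le T^{r_2}\big]\to u^{-\beta}\,\frac{\beta L^2}J\int_{r_1}^{r_2}\{r(2/\beta-r)\}^{-\gamma}dr.\tag{18}$$

Let $b=\{T(\ln T)^{-\gamma}\ln\ln T\}^{1/\beta}$. Since $TG(b)\to0$, we may discard the terms of $N(u)$ with $a_t>b$. The remaining range is $T^{2/\beta-1+o(1)}<a_t\le T^{1/\beta+o(1)}$. The correction $uz/T$ in the denominator is negligible for exponents strictly above the lower endpoint, and it can only decrease a term. By (18), the mean of the remaining sum tends to $u^{-\beta}$.

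Each remaining term is at most $qG(uz/b)=O(\ln\ln T/\ln T)$, so the variance tends to zero. Hence $N(u)\to u^{-\beta}$ in probability.

By (18) we also have $q\sum_tG(z/a_t)=O_P(1)$. Potter's bounds for regularly varying functions [6, Theorem 1.5.6] therefore give, for small $\epsilon>0$ and simultaneously for all $u>0$,
$$N(u)\le O_P(1)\max(u^{-\beta-\epsilon},u^{-\beta+\epsilon}).$$
Moreover,
$$\sum_{m,t}\{E(Y_{mt}\mid y)\}^2\le q\sum_ta_t^2/z^2=O_P(T^{4-s}/z^2)=o_P(1).$$
Consequently, the logarithm of the conditional characteristic function of the sum in (17) equals
$$\int_0^\infty i\omega(e^{i\omega u}-1)N(u)\,du+o_P(1).$$
By dominated convergence it tends in probability to $\ln Ee^{i\omega\mathcal S_\beta}$. The joint limit now follows from (2), (3), (8) and Lemma 3.

Finally, $\tau/\sigma\asymp T^{2/\beta-3/2}(\ln T)^{(1-2\gamma)/\beta}$, while the $\mathcal F$-quantile is $1+O(\sigma)$. If $\tau/\sigma\to\infty$, the size tends to $\Pr(\mathcal S_\beta>0)$. For a centred stable law without negative jumps, this probability is $1-1/\beta$ [4, Chapter VIII]. ∎

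### Proof of Theorem 4

We need a tail approximation with error $o(1/T)$. Its proof iterates the replacement argument, a device familiar from Knowles and Yin [14].

**Lemma 5.** *Let $E|\xi|^r<\infty$ with $r>4$. Let $H$ be deterministic and symmetric with zero diagonal, and suppose that*
$$\|H\|\le CT^{-1/2},\qquad \big|2\|H\|_F^2-1\big|\le2T^{-1/5},\qquad \sum_{t,l}H_{tl}^4\le T^{-7/5}.$$
*If $\bar\Phi(x)\asymp1/T$, then $\Pr(y^\top Hy>x)=\bar\Phi(x)+o(1/T)$, uniformly in $H$.*

*Proof.* Let $W_t$ be the form in which the first $t$ coordinates are replaced by standard normal ones. The $k$-th cumulant of $W_T$ is at most $k!(C/\sqrt T)^{k-2}$ in absolute value for $k\ge3$. Under this bound, the Cramér-type theorem [23, Lemma 2.3] states that the standardized tail is asymptotic to the normal tail at arguments $o(T^{1/6})$. Hence $\Pr(W_T>x')\sim\bar\Phi(x)$ whenever $x'=x+O(h)$, where $h=T^{-\delta}$ and $\delta>0$ is small.

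Choose $f$ with $1_{(x+h,\infty)}\le f\le1_{(x,\infty)}$ and $|f'''|\le Ch^{-3}$. Both $W_{t-1}$ and $W_t$ have the form $W^\circ+zV$, where the $t$-th coordinate $z$ is independent of $(W^\circ,V)$. The Taylor terms up to order two have the same expectations. The remainder is at most
$$Ch^{-3}|zV|^3\,1\{W^\circ+|zV|>x\}.$$
Put $v=h^2T^{-1/3}$. We sum the expected remainders over $t$ in three parts.

- The part with $|zV|>h$ is at most $Ch^{-r}T^{1-r/2}=o(1/T)$, by Rosenthal's inequality.
- The part with $|V|>v$ is at most $Ch^{-3}v^{-1}\sum H_{tl}^4+o(1/T)$, by the Fuk–Nagaev inequality. The first term is at most $Ch^{-5}T^{-16/15}=o(1/T)$.
- In the remaining part, the $t$-th term is at most $Ch^3T^{-1}\Pr(W^\circ>x-h,|V|\le v)\le Ch^3T^{-1}\Pr(W_t>x-2h)$.

With $\Pi(x)=\max_t\Pr(W_t>x)$, we obtain
$$\max_t|Ef(W_t)-Ef(W_T)|\le Ch^3\Pi(x-2h)+o(1/T).\tag{19}$$
In particular, $\Pi(x'+h)\le C/T+Ch^3\Pi(x'-2h)$ for $x'=x+O(h)$. A fixed number of iterations gives $\Pi(x')=O(1/T)$. The right side of (19) is therefore $o(1/T)$. Applying this at $x$ and at $x-h$ proves the lemma. ∎

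**(a)** Put $s=r/2$, $x=x_T$, $U_j=(T_j-1)/\sigma$ and $h=T^{-\delta}$ with $\delta>0$ small. Singularity has exponentially small probability by Lemma 1(a), and we ignore it. Let $A_j$ be the matrix $A$ for variable $j$. Let $\mathcal H_j$ be the $\sigma$-field generated by the factors and the other error series, and define
$$\mathcal G_j=\Big\{\sum_{t,l}(A_j/\sigma)_{tl}^4\le T^{-7/5}\Big\}\in\mathcal H_j.$$

By (11) and Lemma 2(c), $\sum_{t,l}(A_1/\sigma)_{tl}^4\le\sigma^{-4}\|A_1\|^2\|A_1\|_*^2=O_P(T^{-3/2})$. Each $A_j-A_1$ is $n/(q\nu)$ times a difference of two rank-one projections, so $\|A_j-A_1\|_F/\sigma\le CT^{-1/2}$. Hence $\Pr(\bigcap_j\mathcal G_j)\to1$.

On $\mathcal G_j$, the Cauchy–Schwarz inequality gives $\sum_t(A_j/\sigma)_{tt}^2\le T^{-1/5}$, so Lemma 5 applies. By Lemma 2(b) and (8),
$$\Pr(|D|>\sigma h)+\Pr(|y^\top Q_\nu y/\nu-1|>h)\le C(h\sqrt T)^{-s}=o(1/T).\tag{20}$$
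With $I_j=1\{U_j>x\}1_{\mathcal G_j}$, it follows that
$$E\big|\,pE(I_j\mid\mathcal H_j)-\lambda\,\big|\to0.\tag{21}$$
The same holds with $x\pm h$ in place of $x$.

We next compare with the model in which variable $j$ is deleted, and mark its statistics by a superscript $(j)$. Let
$$N=\#\{i:U_i>x\},\qquad N^{(j)}=\#\{i\ne j:U_i^{(j)}>x\}.$$
Let $\mathcal B_j\in\mathcal H_j$ be the event that some $U_i^{(j)}$ lies in $(x-h,x+h]$. Applying (21) to the reduced model gives $\Pr(\mathcal B_j)\to0$. The residual sums of squares satisfy
$$1+\frac q\nu T_i=\frac1{1-g_{ij}^2}\Big(1+\frac{q-1}{\nu+1}T_i^{(j)}\Big).\tag{22}$$

By (2), $g_{ij}^2\le(w_{\nu+1}^\top y)^2/y^\top Q_\nu y$, and the denominator does not depend on $i$. By (7) and Lemma 2(a),
$$\Pr\big(|w_{\nu+1}^\top y|>hT^{1/4}\big)\le Ch^{-r}T^{1-3r/4}+2e^{-h^2\sqrt T/C}=o(T^{-2}).$$
Together with (20), this shows that $\max_{i\ne j}g_{ij}^2\le Ch^2T^{-1/2}$ except with probability $o(1/T)$. In that case the increasing map $U_i^{(j)}\mapsto U_i$ defined by (22) moves the points $x\pm h$ by $o(h)$. Outside $\mathcal B_j$ we then have $N=N^{(j)}+1\{U_j>x\}$. In particular, $\Pr(N\ne N^{(j)})\to0$.

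We finish with the Poisson characterization used by Chen [9]. By (21), $EI_j1_{\mathcal B_j}=o(1/T)$. For fixed $k\ge1$ we therefore get
$$k\Pr(N=k)=\sum_jEI_j1\{N^{(j)}=k-1\}+o(1)=\lambda\Pr(N=k-1)+o(1).$$
Since $N$ is tight by (21), it converges to the Poisson law with mean $\lambda$. This proves the limit.

The limit also holds for normal errors, which gives the statement on calibration. For normal errors, $U_j$ is independent of $\mathcal H_j$, so (21) shows that the Bonferroni critical value corresponds to $\lambda=\alpha$.

**(b)** Choose $s\in(1,\beta)$ and $\rho$ with
$$\max(3/4,1/s)<\rho<\min\{1,3/(2\beta)\},$$
and put $b=T^\rho$, $\pi=G(b)$. Plant two errors as in the proof of Theorem 2, now choosing both variables at random. The density of the planted law is proportional to $\sum_tN_t(N_t-1)$, where the $N_t$ are independent binomial$(p,\pi)$ counts. Its variance is at most
$$C\{(T^2\pi)^{-1}+(T^3\pi^2)^{-1}\}\to0.$$
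It therefore suffices to prove the claim under the planted law.

By (5), the squared planted values are $O_P(b)$, so (16) applies. Lemma 2(b) gives
$$y^{*\top}Ay^*=O_P\big(T^{-1/2}+T^{2/s-2}+bT^{1/s-2}\big)=o_P(b^2/T^2).$$
By Lemma 2(c), $(Q_{\nu+1})_{tt}=\nu/T+o_P(1)$. Both planted series have squared length $T(1+o_P(1))$. From (2) and (16) we conclude that $T_{pr}-1\ge T^{2\rho-2}/C$ with probability tending to one. By (a), both critical values are $1+O(\sqrt{\ln T/T})$. Since $2\rho-2>-1/2$, both tests reject with probability tending to one. ∎
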